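# Stochastic Lot-Sizing with a Shared Capacity on Binary Scenario Trees Is Weakly NP-Hard for Two Items and Strongly NP-Hard for Three

Claude

*Autonomous unpublished manuscript*

Single-item capacitated lot-sizing is NP-hard, but Guan showed that its stochastic version with backlogging is polynomially solvable when every non-leaf node of the scenario tree branches. We ask how many items can share the capacity before this effect is lost. We study exact optimization with integer data, divisible lots and nonnegative costs that may vary by node. With two items, an integral optimal solution always exists and the problem is solvable in pseudo-polynomial time, but it is NP-complete on complete binary trees. With three items, it is NP-complete on these trees even if the capacity is one and all demands and costs lie in $\{0,1,2\}$. Every rational number in $[0,1]$ is the unique optimal first lot of such an instance, and its denominator can be doubly exponential in the number of periods. The same threshold appears in the classical model with deterministic time-varying costs and demand vectors that are independent over time. With demands, capacities and costs in unary, this model is polynomially solvable for two items and NEXP-complete for three.

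*Key words:* lot-sizing; stochastic programming; dynamic programming; computational complexity

*MSC2020 subject classification:* Primary: 90B05, 90C15, 90C60; Secondary: 90C11, 90C39

*OR/MS subject classification:* Primary: Programming: integer and stochastic; Secondary: Inventory/production: multi-item

---

## 1. Introduction

In capacitated lot-sizing, one or more items are produced on a resource of limited capacity so as to minimize setup, production, holding and backlogging costs. The deterministic problem is NP-hard for one item (see Florian et al. [13] and Bitran and Yanasse [3]). It is strongly NP-hard when the number of items is part of the input (see Chen and Thizy [7]). For any fixed number of items, it is solvable in pseudo-polynomial time: fixing the setups leaves a network flow problem, so a dynamic program over integer inventories is exact.

Under uncertainty, the parameters are commonly described by a scenario tree with $n$ nodes. Guan and Miller [15] solved the uncapacitated single-item problem in polynomial time. Guan [14] added backlogging and varying capacities, and gave an $\mathcal O(n^4)$ algorithm for trees in which every non-leaf node has at least two children. The algorithm rests on two facts. Such a tree has logarithmic depth, and a *production path property* expresses optimal lots as signed sums of demands and capacities. The conclusions of [14] suggest that, under suitable conditions, other NP-hard problems become polynomial in the same way.

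The nearest candidate is the same model with a few items sharing the capacity. Models of this kind have been studied computationally (see Brandimarte [5] and Bansal and Küçükyavuz [1]). Their counterpart with independent demands goes back to Evans [11], and structural results without setup costs are known for two products (see Chen [6]). For one item with independent demands written in binary, Halman et al. [16] proved #P-hardness. To our knowledge, it has not been determined whether branching helps with more than one item, or whether a fixed number of items still permits a pseudo-polynomial exact algorithm.

We answer both questions. The results are as follows, where $T$ is the number of periods and the data are integers.

| | One item | Two items | Three items |
|---|---|---|---|
| Complete binary tree, data in binary | polynomial [14] | NP-complete | NP-complete |
| Complete binary tree, data in unary | polynomial | polynomial | NP-complete |
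| Independent demands, data in unary | polynomial | polynomial | NEXP-complete |
| Worst-case denominator needed on a binary tree | $1$ | $1$ | $2^{2^{\Theta(T)}}$ |

With three items, the effect found in [14] is therefore reversed. The deterministic problem with unit capacity is easy, and it becomes strongly NP-hard on a binary tree. The cause is the divisibility of lots, since our hard three-item instances become polynomially solvable if lots are required to be integers.

These results concern exact optimization, and our hard instances use nonstationary costs and some zero setup costs. Approximation is discussed in Remark 3.2 and Proposition 5.1.

Several ideas are borrowed. The two-item integrality argument is an elementary planar form of M$^\natural$-convexity (see Murota [18] and Chen and Li [8]). Doing arithmetic by intersections and projections goes back to von Staudt (see [20]). Reusing a few variables to obtain small depth is the idea of Savitch [21], and Fischer and Rabin [12] used it to define doubly exponential numbers from real addition. Universality theorems for other simple constraint systems are due to Itai [17] and De Loera and Onn [9]. Brand et al. [4] bound denominators for general programs of small treedepth. Our contribution is to show that three inventory balances and one capacity constraint per node already support such arithmetic, and that independent random demands alone can direct it.

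Section 2 gives the formulation, and Section 3 gives the algorithm for two items. Section 4 develops a framework for constructing value functions and proves hardness for two items. Section 5 treats three items on binary trees, and Section 6 treats independent demands. Section 7 concludes.

## 2. Notation and a Mathematical Formulation

We follow the notation of [14]. The scenario tree has node set $\mathcal V$, root $1$ and $T$ levels. Node $i$ has parent $i^-$, set of children $\mathcal C(i)$ and probability $p_i>0$. In a *complete binary tree*, each non-leaf node has two equally likely children, so $n=2^T-1$.

There are $m$ items. Node $i$ has a capacity $\mu_i$, a demand vector $d_i$, and vectors $\alpha_i,\beta_i,h_i,b_i$ of production, setup, holding and backlogging costs. All these data are nonnegative integers, and the probabilities are rational. We write $\mathbf 1$ for the all-ones vector, $e_1,\dots,e_m$ for the unit vectors, and $e_0=0$. With zero initial inventory, the problem SCLS($m$) is

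$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal V}p_i\,(\alpha_i\cdot x_i+\beta_i\cdot y_i+h_i\cdot s_i^++b_i\cdot s_i^-)\\
\text{s.t.}\quad& s_{i^-}+x_i=d_i+s_i,\qquad s_i=s_i^+-s_i^- &&\forall i\in\mathcal V,\\
&\mathbf 1\cdot x_i\le\mu_i,\qquad x_i\le\mu_iy_i&&\forall i\in\mathcal V,\\
&x_i,s_i^+,s_i^-\in\mathbb R^m_+,\qquad y_i\in\{0,1\}^m&&\forall i\in\mathcal V.
\end{aligned}
$$

For $m=1$ this is the model of [14], except that we allow zero setup costs (see Remark 3.1). Let $\mathcal H(i,s)$ be the optimal expected cost of the subtree of $i$, given that $i$ is reached with inventory $s$. When no node is involved, subscripts on vectors refer to items.

In the problem I-SCLS($m$), costs and capacities depend only on the period, and the demand vectors of different periods are independent. The input lists the finite demand distribution of each period in place of the tree. Demands for different items in the same period may be correlated.

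In both problems, the decision version asks whether the optimal cost is at most a rational threshold written in binary. Guessing the setups and solving a linear program shows that SCLS($m$) is in NP. Expanding the tree first shows that I-SCLS($m$) is in NEXP. Hardness for $m$ items extends to more items by adding items with zero demands and costs.

## 3. A Pseudo-polynomial Time Algorithm for Two Items

The lines on which $s_1$, $s_2$ or $s_1+s_2$ is an integer divide the plane into triangles. Let $\mathcal K$ be the class of convex functions $\mathbb R^2\to\mathbb R$ that are affine on each of these triangles.

**LEMMA 3.1** *Let $G\in\mathcal K$, $\alpha\in\mathbb R^2$ and $\mu\in\mathbb Z_+$. Let $F$ be one of the sets $\{0\}$, $[0,\mu e_1]$, $[0,\mu e_2]$ and $\{x\ge0:x_1+x_2\le\mu\}$. Then*
$$H(s)=\min_{x\in F}\{\alpha\cdot x+G(s+x)\}$$
*belongs to $\mathcal K$. For integral $s$, the minimum is attained at an integral $x$.*

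PROOF. Put $s_0=-s_1-s_2$, $x_0=\mu-x_1-x_2$, and $z_j=s_j+x_j$ for $j=0,1,2$. Then $\sum_jx_j=\sum_jz_j=\mu$.

For fixed $s$, the lines $z_j\in\mathbb Z$ cut $F$ into polytopes on which the objective is affine. The minimum is attained at a vertex of one of them. A vertex is determined by two equations with different indices, each of the form $x_j=0$ or $z_j=\text{integer}$. Each such pair of equations defines an affine map $x(s)$.

We claim that each of the six functions $x_j(s),z_j(s)$ is either an integer constant, or an integer plus or minus one of $s_0,s_1,s_2$. This is clear if both equations fix coordinates of $x$, or both fix coordinates of $z$. Otherwise $z_j=c$ and $x_k=0$, and with $l$ the third index,
$$x_j=c-s_j,\qquad z_k=s_k,\qquad x_l=\mu-c+s_j,\qquad z_l=\mu-c-s_k.$$
This proves the claim, and with it the integrality statement.

Now let $s$ range over an open triangle. By the claim, the signs of the $x_j(s)$ do not change, so $x(s)$ is either always or never in $F$. Also, $s+x(s)$ stays in one closed triangle. Hence $H$ is a minimum of affine functions on the open triangle, and is concave there. Partial minimization preserves convexity, so $H$ is affine there. By continuity, it is affine on the closed triangle. □

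**PROPOSITION 3.1** *In SCLS(2), for every choice of setups, the remaining linear program has an integral optimal solution.*

PROOF. The class $\mathcal K$ contains the holding and backlogging cost functions. It is closed under nonnegative combinations and integral translations. By Lemma 3.1 and induction from the leaves, all value functions for the fixed setups belong to $\mathcal K$. Starting from zero inventory at the root, the lemma then gives an integral optimal lot at each node. □

**THEOREM 3.1** *On any scenario tree, SCLS(2) can be solved with $\mathcal O(nT^2(\mu+1)^4)$ arithmetic operations, where $\mu=\max_i\mu_i$. I-SCLS(2) can be solved in polynomial time if demands and capacities are written in unary.*

PROOF. By Proposition 3.1, we may restrict attention to integral lots. At each node, cumulative production takes at most $(T\mu+1)^2$ values, and there are at most $(\mu+1)^2$ lots to compare. Backward recursion gives the bound. In I-SCLS(2), the value function depends only on the period and the inventory, and only polynomially many integral inventories are reachable. □

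For any fixed $m$, the same recursion takes pseudo-polynomial time if lots are *required* to be integers.

**REMARK 3.1** *Zero setup costs do not affect the polynomial solvability proved in [14]. Let $P$ be a common denominator of the $p_i$. For one item, Proposition 3.1 shows that the value of each setup pattern is a multiple of $1/P$. Replace each zero setup cost by $1/(2PT)$. This adds at most $1/(2P)$ to each value, so an optimal solution of the new instance is optimal for the old one.*

**REMARK 3.2** *Rounding all lots down to multiples of $1/\nu$ increases the cost by at most $mT^2c/\nu$, where $c$ is the largest holding or backlogging cost. For fixed $m$ and unary data, both problems can therefore be solved within additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

Proposition 3.1 fails for three items, already with two periods. Let the root have capacity $2$, no demand, and unit production costs $1$. For each pair of items, add a leaf of probability $1/3$ with one unit of demand for each item of the pair. Each leaf has capacity $1$ and backlogging costs $6$. All other costs are zero. The first lot $(\frac12,\frac12,\frac12)$ gives total cost $\frac32$, while every integral plan costs at least $2$.

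## 4. A Framework for Constructing Value Functions

We construct instances whose value function has a known affine lower bound and attains it exactly on a prescribed set.

### 4.1 Programs and rounds

A *move* is a set of one of the forms
$$\{0\},\qquad\{e_j\},\qquad\{0,e_j\},\qquad[-1,1](e_j-e_k),$$
where $1\le j\le m$, $0\le k\le m$ and $k\ne j$. A *program* is a list of gates $0,1,\dots,N$ that define subsets of $\mathbb R^m$ by
$$Z_0=\{0\},\qquad Z_g=(Z_{g'}\cap Z_{g''})+\mu_gD_g.\tag{1}$$
Here $g',g''<g$ may coincide, $D_g$ is a move, $\mu_g$ is a positive integer, and sums of sets are Minkowski sums. The *output* is $Z_N$. The *depth* is the length of a longest chain of dependencies from gate $N$ to gate $0$. A *unit program* has $\mu_g=1$ for all $g$.

Intersections will be realized by branching, and moves by production. Let $\mathcal X=\{x\ge0:\mathbf 1\cdot x\le1\}$. For $x\in\mathcal X$, let $x_0=1-\mathbf 1\cdot x$ be the idle capacity, and let $y(x)$ be the indicator vector of the items produced. We use three kinds of *menus*, each with a *penalty* $\pi$.

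| Menu | Penalty $\pi(x)$ |
|---|---|
| $\{e_j\}$, $0\le j\le m$ | $1-x_j$ |
| $[e_j,e_k]$, $0\le j<k\le m$ | $1-x_j-x_k$ |
| $\{0,e_j\}$, $1\le j\le m$ | $(1-x_0-x_j)+(y_j(x)-x_j)$ |

Each penalty is nonnegative and lower semicontinuous on $\mathcal X$, and vanishes exactly on its menu. Each can be written as
$$\pi(x)=\kappa+\gamma\cdot x+\beta\cdot y(x),\qquad\kappa\in\{0,1\},\quad\gamma\in\{-1,0,1\}^m,\quad\beta\in\{0,1\}^m,\tag{2}$$
with $\beta=0$ for the first two kinds.

A *round* for the move $D$ consists of $m+1$ periods of capacity one, numbered $0,\dots,m$. Period $j$ has demand $e_j$ and menu $\{e_j\}$, with the following exceptions.

- If $D=\{e_j\}$, period $j$ has menu $\{0\}$.
- If $D=\{0,e_j\}$, period $j$ has menu $\{0,e_j\}$.
- If $D=[-1,1](e_j-e_k)$, periods $j$ and $k$ both have menu $[e_j,e_k]$.

**OBSERVATION 1** *The net inventory changes that can be achieved in a round without penalty form the set $-D$. Hence the round can end in a set $Z$ without penalty if and only if it starts in $Z+D$.*

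Multiplying the capacity, the demands, $\kappa$ and $\beta$ by $\mu$ gives a round for $\mu D$.

**PROPOSITION 4.1** *Fix $m$. From a program of depth $\delta$ with output $Z$, one can construct an instance of SCLS($m$) on the complete binary tree with $T=(m+1)\delta+1$, and a number $C$, such that for all $s\in\mathbb R^m$,*
$$\mathcal H(1,s)\ge C-\mathbf 1\cdot s,\quad\text{with equality if and only if }s\in Z.$$
*The construction takes time polynomial in $2^\delta$ and the size of the program.*

*For a unit program, all capacities are one, the demands are deterministic $0/1$ vectors, and all costs lie in $\{0,1,2\}$. If no move has the form $\{0,e_j\}$, all setup costs are zero.*

PROOF. Unfold the program into a binary tree of gates rooted at the output. Using $\{0\}=(\{0\}\cap\{0\})+\{0\}$, pad it so that all leaves have depth $\delta$.

Replace each internal gate $g$ by a round for $\mu_gD_g$. Within the round, each node has two identical children. In the last period of the round, the two children of each node begin the constructions for $g'$ and $g''$. Replace each copy of gate $0$ by a leaf with zero demand, capacity one and menu $\{0\}$.

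Let node $i$ have penalty $\pi_i$, with coefficients $\kappa_i,\gamma_i,\beta_i$. Give it production costs $\alpha_i=\mathbf 1+\gamma_i$, setup costs $\beta_i$ and no holding costs. Backlogging costs are $2$ at the leaves and $0$ elsewhere. We may assume $y_i=y(x_i)$.

Consider a scenario with initial inventory $s$ and final inventory $z=s+\sum_i(x_i-d_i)$, where the sum runs over its nodes. The final backlogging cost is $\|z\|_1-\mathbf 1\cdot z$. The total cost of the scenario is therefore
$$\sum_i(\mathbf 1\cdot d_i-\kappa_i)-\mathbf 1\cdot s+\sum_i\pi_i(x_i)+\|z\|_1.$$
Taking expectations gives the lower bound, with $C=\sum_{i\in\mathcal V}p_i(\mathbf 1\cdot d_i-\kappa_i)$.

The optimum is attained. So equality holds exactly when some plan pays no penalty and ends every scenario with zero inventory. By Observation 1 and induction on the gates, this happens exactly when $s\in Z$. □

### 4.2 Two items

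In SUBSET SUM we are given positive integers $a_1,\dots,a_\nu$ and a positive target $a_0\le M=a_1+\dots+a_\nu$. It is NP-complete to decide whether some subset of $a_1,\dots,a_\nu$ sums to $a_0$ (see [19]).

**THEOREM 4.1** *SCLS(2) is NP-complete on complete binary trees.*

PROOF. For $I\subseteq\{1,\dots,\nu\}$, let $\Sigma(I)$ be the set of subset sums of $(a_t)_{t\in I}$. For $\{j,k\}=\{1,2\}$, we build sets $A_j(I)$ such that
$$\{s\in[0,M]^2:s_j\in\Sigma(I)\}\subseteq A_j(I)\subseteq\{s:s_j\in\Sigma(I)\}.\tag{3}$$
Take $A_j(\emptyset)=M[-1,1]e_k$ and $A_j(\{t\})=A_j(\emptyset)+a_t\{0,e_j\}$. Split a larger set $I$ into nearly equal parts $I'$ and $I''$, and put
$$B=\bigl(A_j(I')\cap A_k(I'')\bigr)+M[-1,1](e_j-e_k),$$
$$A_j(I)=\bigl(B\cap A_k(\emptyset)\bigr)+M[-1,1]e_k.$$

Every point of $B$ has $s_j+s_k\in\Sigma(I)$, and every point of $A_k(\emptyset)$ has $s_k=0$. This gives the second inclusion in (3). For $v'\in\Sigma(I')$ and $v''\in\Sigma(I'')$, the point
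$$(v'+v'')e_j=(v'e_j+v''e_k)+v''(e_j-e_k)$$
lies in $B\cap A_k(\emptyset)$. This gives the first inclusion.

The set $\bigl(A_1(\{1,\dots,\nu\})\cap\{a_0e_1\}\bigr)+M[-1,1]e_1$ contains $0$ exactly when $a_0$ is a subset sum. It is the output of a program of depth $\mathcal O(\log2\nu)$. Proposition 4.1 with $s=0$ completes the reduction. □

The second item makes it possible to add quantities that come from different branches of the tree. With one item, the production path property excludes this.

## 5. Three Items with Unit Capacity

From now on, $m=3$ and all programs are unit programs. The numbers of a SUBSET SUM instance can no longer appear in the data, so the program must generate them.

### 5.1 Arithmetic with inventories

Since moves are bounded, we must control the size of intermediate inventories. Let $Q=[-1,1]^3$, and define truncated sets by
$$Z_0^Q=\{0\},\qquad Z_g^Q=\bigl((Z_{g'}^Q\cap Z_{g''}^Q)+D_g\bigr)\cap Q.$$
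Clearly $Z_g^Q\subseteq Z_g$. Gate $g$ *represents* a set $A$ if $A\cap Q\subseteq Z_g^Q$ and $Z_g\subseteq A$. If $A$ and $A'$ are represented, one more gate represents $A\cap A'$.

**LEMMA 5.1** *Let $A$ be represented, and let $v=e_j-e_k$ for distinct $j,k\in\{0,1,2,3\}$. If*
$$(A+\mathbb Rv)\cap Q\subseteq(A\cap Q)+\mathbb Rv,$$
*then two more gates represent $A+\mathbb Rv$.*

PROOF. Apply the move $[-1,1]v$ twice. The resulting set lies in $A+\mathbb Rv$. Conversely, let $s=z+\tau v\in Q$ with $z\in A\cap Q$. Some coordinate of $v$ is $\pm1$, so $|\tau|\le2$. The midpoint $z+\tau v/2$ lies in $Q$. Hence $s$ belongs to the truncated set of the second gate. □

An *averaging circuit* computes maps $R$ that assign a set $R(u)\subseteq\mathbb R$ to each real $u$. Its inputs are the maps
$$u\mapsto\{0\},\qquad u\mapsto\{1\},\qquad u\mapsto\{0,1\},\qquad u\mapsto\{-u\}.$$
Each further gate takes two earlier maps $R,R'$, possibly equal, and forms their composition or their average:
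$$(R'\circ R)(u)=\bigcup_{v\in R(u)}R'(v),\qquad\text{or}\qquad u\mapsto\tfrac12\bigl(R(u)+R'(u)\bigr).$$
Every map obtained in this way is *bounded*, in the sense that $R(u)\subseteq[-1,1]$ for $u\in[-1,1]$. For distinct items $j$ and $k$, put
$$\Gamma_{jk}(R)=\{s\in\mathbb R^3:s_k\in R(s_j)\}.$$

**LEMMA 5.2** *An averaging circuit of size $\sigma$ and depth $\delta$ computing $R$ can be converted in polynomial time into a unit program whose output gate represents $\Gamma_{12}(R)$. The program has size $\mathcal O(\sigma)$ and depth $\mathcal O(\delta+1)$. It uses moves $\{0,e_j\}$ only if the circuit uses the input $\{0,1\}$.*

PROOF. Call a map *available* if all six sets $\Gamma_{jk}$ of the map are represented. We show that each gate of the circuit can be made available with a constant number of program gates. Throughout, $\{j,k,l\}=\{1,2,3\}$.

*Step 1: Inputs.* For a constant input with value set $B$, the set $Be_k$ is a move, and $\Gamma_{jk}=Be_k+\mathbb Re_j+\mathbb Re_l$. For negation, $\Gamma_{jk}=\{0\}+\mathbb R(e_j-e_k)+\mathbb Re_l$. Lemma 5.1 applies to each added line.

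*Step 2: Composition.* Let $R$ and $R'$ be available, with $R$ bounded. Then
$$\Gamma_{jk}(R'\circ R)=\bigl(\Gamma_{jl}(R)\cap\Gamma_{lk}(R')\bigr)+\mathbb Re_l.$$
For a point $s\in Q$ of this set, the intermediate value lies in $R(s_j)\subseteq[-1,1]$. So Lemma 5.1 applies.

*Step 3: Sum.* Let $R$ and $R'$ be available and bounded. Put
$$A=\bigl(\Gamma_{jk}(R)\cap\Gamma_{jl}(R')\bigr)+\mathbb R(e_k-e_l)=\{s:s_k+s_l\in R(s_j)+R'(s_j)\}.$$
If $s\in A\cap Q$, write $s_k+s_l=v+v'$ with $v\in R(s_j)$ and $v'\in R'(s_j)$. Replacing $(s_k,s_l)$ by $(v,v')$ gives a point of $Q$ in the intersection. So $A$ is represented, by Lemma 5.1.

The plane $\{s_l=0\}$ is represented by Step 1, and
$$\Gamma_{jk}(R+R')=(A\cap\{s_l=0\})+\mathbb Re_l.$$
Setting $s_l=0$ keeps a point in $Q$, so Lemma 5.1 applies again.

*Step 4: Average.* The identity is negation composed with itself. By Step 3, the map $u\mapsto2u$ is then available. Exchanging the two coordinates gives
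$$\Gamma_{jk}(u\mapsto u/2)=\Gamma_{kj}(u\mapsto2u),$$
so halving is available. To average two bounded maps, halve each by Step 2 and add the results by Step 3. □

**LEMMA 5.3** *Without the input $\{0,1\}$, averaging circuits can compute the following maps.*

*(a) The map $u\mapsto2^{-t}u$, with $\mathcal O(\log(t+2))$ gates, for any integer $t\ge0$.*

*(b) The map $\lambda_a(u)=au/(L2^L)$, in depth $\mathcal O(\log2L)$, where $L$ is a power of two and $a$ is an integer with $0\le a<2^L$.*

PROOF. Halving is the average of the identity and the zero map. Repeated squaring under composition gives (a). For (b), write $a=\sum_{t<L}\epsilon_t2^t$ in binary, and average the $L$ maps $u\mapsto\epsilon_t2^{t-L}u$ in a balanced tree. □

### 5.2 Optimal lots and computational complexity

Call an instance of SCLS(3) *small* if its tree is complete binary, all capacities are one, the demands are deterministic $0/1$ vectors, and all costs lie in $\{0,1,2\}$.

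**THEOREM 5.1** *Let $a/a'\in[0,1]$, where $a\ge0$ and $a'>0$ are integers of at most $L$ bits. There is a small instance with zero setup costs and $T=\mathcal O(\log2L)$ in which every optimal solution produces $(a/a',0,0)$ at the root.*

PROOF. We may assume that $L$ is a power of two. Averaging $\lambda_{a'}$ with the constant $-\lambda_a(1)$ gives
$$R(u)=\frac{a'u-a}{2L2^L}.$$
The set $\Gamma_{12}(R)\cap\mathbb Re_1$ consists of the single point $z=(a/a')e_1$, which lies in $Q$. By Lemmas 5.2 and 5.3, $\{z\}$ is the output of a unit program of depth $\mathcal O(\log2L)$ without moves $\{0,e_j\}$.

Place two copies of the instance from Proposition 4.1 below a new root. Give the root zero demand, capacity one, production costs $\mathbf 1$ and no other costs. If the root produces $x$, the best total cost is at least $\mathbf 1\cdot x+(C-\mathbf 1\cdot x)=C$, with equality exactly when $x=z$. Since $z\in\mathcal X$, the result follows. □

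Thus optimal lots for three items need not be signed sums of demands and capacities. Taking $a/a'=1/(2^L-1)$ gives a denominator of size $2^{2^{\Omega(T)}}$.

This is the right order of growth. For fixed setups, the linear program has $\mathcal O(n)$ variables, and each row has $\mathcal O(1)$ nonzero coefficients, all equal to $\pm1$. By Hadamard's inequality, its vertices have denominators at most $2^{\mathcal O(n)}=2^{\mathcal O(2^T)}$.

**THEOREM 5.2** *SCLS(3) is NP-complete for small instances. In particular, it is strongly NP-hard on complete binary trees with constant capacity.*

PROOF. Given a SUBSET SUM instance, let $L$ be the least power of two with $M<2^L$. By Lemma 5.3, we can compute the constant maps with values
$$\lambda_{a_1}(\{0,1\}),\ \dots,\ \lambda_{a_\nu}(\{0,1\}),\qquad\{-\lambda_{a_0}(1)\}.$$
Add zero maps until the number of maps is a power of two, and average them in a balanced tree. The resulting map $R$ has depth $\mathcal O(\log(2\nu L))$, and $0\in R(0)$ exactly when $a_0$ is a subset sum.

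Lemma 5.2 gives a unit program whose output gate represents $\Gamma_{12}(R)$. Since $0\in Q$, its output contains $0$ exactly when $0\in R(0)$. The depth is logarithmic, so Proposition 4.1 produces a small instance in polynomial time. Its optimal cost is at most $C$ exactly when $a_0$ is a subset sum. □

Remark 3.2 shows that these instances are easy to approximate. This depends on being able to backlog at moderate cost.

**PROPOSITION 5.1** *Suppose backlog is forbidden at the leaves. Unless P = NP, the four-item problem then has no fully polynomial time approximation scheme. This holds on complete binary trees with unit capacity, deterministic $0/1$ demands, setup costs in $\{0,1,2\}$ and no other costs.*

PROOF. Take the tree and the menus from Theorem 5.2, and make the idle capacity $x_0$ a fourth item. A period that had demand $e_j$ now demands one unit of item $j$, for $0\le j\le3$. In each scenario, total demand equals total capacity. Every feasible plan therefore uses all capacity and ends with zero inventory. Producing each demand as it occurs is feasible.

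For a menu $\{e_j\}$ or $[e_j,e_k]$, charge setup cost $0$ for the items named and $1$ for the others. For a menu $\{0,e_j\}$, charge $1$ for items $0$ and $j$, and $2$ for the others. The cost at a node is smallest exactly on its menu, and is otherwise larger by at least one.

Let $C'\le T$ be the expected sum of these smallest costs. The optimum is $C'$ if $a_0$ is a subset sum. Otherwise it is at least $C'+1/n$, since each node has probability at least $1/n$. An approximation within a factor $1+1/(2nT)$ distinguishes the two cases. □

## 6. Three Items with Independent Demands

The instances above use different costs on different branches. In I-SCLS(3), all nodes of a period have the same costs and face the same future. We show that programs can nevertheless be simulated, and without unfolding them.

The starting point is the following lemma, which is proved in the Appendix. Travers [22] obtained related results for circuits over sets of integers.

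**LEMMA 6.1** *It is NEXP-hard to decide whether $0\in R(0)$ for a map $R$ given by an averaging circuit.*

### 6.1 Registers

We store many functions in separate regions of a single value function. We first describe the required operations abstractly.

Let $w=(2,1,1)$ and $\|u\|=2|u_1|+|u_2|+|u_3|$. Each *register* $r=0,1,2,\dots$ holds a function $f_r:\mathbb R^3\to\mathbb R_+$, initially $f_r(u)=\|u\|$. Two kinds of steps act on all registers simultaneously.

- A *production step* has an index $j\in\{0,1,2,3\}$ and a penalty $\pi_r$ from Section 4.1 for each register. It replaces $f_r(u)$ by $\min_{x\in\mathcal X}\{\pi_r(x)+f_r(u+x-e_j)\}$.
- A *merge step* has an integer distance $\Delta\ge1$. It replaces $f_r$ by $\frac12(f_r+f_{r+\Delta})$.

Both steps keep each $f_r$ nonnegative and $1$-Lipschitz with respect to $\|\cdot\|$. In particular, the minima are attained.

Let $A_r$ be the zero set of $f_r$. A merge replaces $A_r$ by $A_r\cap A_{r+\Delta}$. By Observation 1, a round of four production steps replaces each $A_r$ by $A_r+D_r$, where the moves $D_r$ can be chosen separately.

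**LEMMA 6.2** *From a unit program with gates $0,\dots,N$, one can compute in polynomial time a sequence of $\mathcal O(N)$ steps, with merge distances $\mathcal O(N^3)$, after which*
$$0\in Z_N^Q\ \Longrightarrow\ f_0(0)=0\ \Longrightarrow\ 0\in Z_N.$$
*In each production step, all but at most $N+1$ registers have the same penalty.*

PROOF. Delete the gates on which the output does not depend, and renumber. Assign gate $g$ to register
$$r(g)=(2N+1)(N-g)^2+(N-g).$$
These numbers decrease with $g$, and $r(N)=0$. From $r(g)+r(t)$ one can recover both the sum and the sum of squares of $N-g$ and $N-t$, and hence the pair $\{g,t\}$. So all positive differences between these registers are distinct. This is a standard Sidon set construction (see [10]).

To *clear* a collection of registers, use six rounds that add $[-2,2]^3$ to their zero sets, and apply the move $\{0\}$ to all other registers. For $g=1,\dots,N$, perform the following stage.

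1. Clear all registers except $r(0),\dots,r(g-1)$.
2. Merge with distance $r(g')-r(g)$.
3. Clear all registers except $r(0),\dots,r(g)$.
4. Merge with distance $r(g'')-r(g)$.
5. Apply the move $D_g$ to register $r(g)$, and the move $\{0\}$ to all others.

Merges can only shrink zero sets. By induction, $A_{r(g)}\subseteq Z_g$ at the end of stage $g$ and at all later times. This gives the second implication.

For the first implication, suppose $0\in Z_N^Q$. Then every $Z_g^Q$ is nonempty. We show that after each stage, every $A_r$ meets $Q$, and $A_{r(t)}\supseteq Z_t^Q$ for each finished gate $t$. This holds initially, with gate $0$ finished.

Clearing a zero set that meets $Q$ makes it contain $Q$. Consider either merge of stage $g$, with distance $\Delta$, and a register $r\ne r(g)$. Since differences are distinct, at least one of $r$ and $r+\Delta$ is assigned to no gate. That register has just been cleared. Hence $A_r$ still meets $Q$ after the merge. If $r$ belongs to a finished gate, then $A_r\cap Q$ is unchanged.

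The zero set of register $r(g)$ contains $Z_{g'}^Q$ after Step 2. It contains $Z_{g'}^Q\cap Z_{g''}^Q$ after Step 4, and $Z_g^Q$ after Step 5. All three are nonempty subsets of $Q$, which completes the induction. □

### 6.2 Selecting a register by its price

A production step treats registers differently, while a period has only one vector of production costs. We resolve this by giving inventory a different marginal value in each region. A period can then be priced to match one region. In every other region, it is optimal to produce either nothing or a full lot of item 1, which only translates the stored function.

**LEMMA 6.3** *Consider $S\ge1$ steps whose merge distances sum to less than $K$, a power of two. In time polynomial in $S$ and $K$, one can construct an instance of I-SCLS(3) and a rational number $C$ such that the optimal cost is $C+f_0(0)$, where $f_0$ is the final content of register $0$.*

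*The instance has unit capacity, no holding costs, setup costs in $\{0,1\}$, and backlogging costs only in the last period. Each demand is either always zero, or takes two equally likely values. All demands and costs are bounded by a polynomial in $S$ and $K$.*

PROOF. Let $L=(K+1)S$, and let the final backlogging cost vector be $b=8Kw$. Demands and costs are zero unless specified.

We build the instance backward in time. Let $V(s)$ be the optimal expected cost of the periods built so far, given entering inventory $s$ and before any of their demands is observed. For any fixed plan, additional inventory affects only the final backlogging cost. Hence
$$0\le V(s)-V(s+x)\le b\cdot x\qquad\text{for all }x\ge0.\tag{4}$$
In particular, it is optimal to produce nothing in a period with production costs $b$.

We maintain the identity
$$V(c-rv+u)=C_r-(\theta+8r)\,w\cdot u+f_r(u)\qquad(0\le r<K',\ \|u\|_\infty\le\rho).\tag{5}$$
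Here $c,v\in\mathbb Z_+^3$, the integers $\theta\ge1$, $K'$ and $\rho$, and the constants $C_r$ are all known explicitly.

*Step 1: Initialization.* Take $\log_2(4K)$ periods with production costs $b$, indexed by $t=0,1,\dots$. The demand in period $t$ is $0$ or $2^tL\mathbf 1$, with equal probability. Total demand is $L\xi\mathbf 1$ with $\xi$ uniform on $\{0,\dots,4K-1\}$, so
$$V(s)=2\sum_{j=1}^3w_j\sum_{\xi=0}^{4K-1}\max\{L\xi-s_j,0\}.$$
Put $c=(4K-1)L\mathbf 1$ and $v=4L\mathbf 1$. Let $s=c-rv+u$ with $\|u\|_\infty\le L$.

The term $\xi=4K-1-4r$ contributes $\|u\|-w\cdot u$. Each of the $4r$ larger values of $\xi$ contributes a constant minus $2w\cdot u$, and the smaller values contribute zero. So (5) holds with $\theta=1$, $K'=K$ and $\rho=L$.

*Step 2: A merge with distance $\Delta$.* Prepend a period with production costs $b$ and demand $0$ or $\Delta v$, with equal probability. The new value function is $\frac12\bigl(V(s)+V(s-\Delta v)\bigr)$. So (5) holds for the merged registers, after increasing $\theta$ by $4\Delta$, decreasing $K'$ by $\Delta$, and replacing $C_r$ by $\frac12(C_r+C_{r+\Delta})$.

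*Step 3: A production step with index $j$.* For each $q=0,\dots,K'-1$ in turn, write $\pi_q(x)=\kappa+\gamma\cdot x+\beta\cdot y(x)$ as in (2). Prepend a period with setup costs $\beta$ and production costs
$$(\theta+8q)w+\gamma\ge0.$$
While these periods are being added, we maintain (5) with a separate center $c_r$ for each register, initially $c-rv$. If the new period is entered with inventory $c_r+u$, and $\|u+x\|_\infty\le\rho$, then producing $x$ leads to cost
$$C_r-\kappa-(\theta+8r)\,w\cdot u+\psi(x),$$
where
$$\psi(x)=8(q-r)\,w\cdot x+\pi_q(x)+f_r(u+x).$$
We minimize $\psi$ over $\mathcal X$.

Case 1: $r=q$. The minimum is $\min_x\{\pi_r(x)+f_r(u+x)\}$, which becomes the new stored function.

Case 2: $r<q$. We have $\pi_q(x)-\pi_q(0)\ge-w\cdot x$ and $f_r(u+x)-f_r(u)\ge-w\cdot x$. Hence $\psi(x)-\psi(0)\ge6\,w\cdot x\ge0$, and $x=0$ is optimal. The center and the stored function are unchanged.

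Case 3: $r>q$. Put $\tau=1-x_1$, so that $x_2+x_3\le\tau$ and $1-y_1(x)\le\tau$. Then
$$w\cdot(e_1-x)\ge\tau,\qquad\|e_1-x\|\le3\tau,\qquad\pi_q(e_1)-\pi_q(x)\le3\tau.$$
Hence $\psi(x)-\psi(e_1)\ge8\tau-3\tau-3\tau\ge0$, and $x=e_1$ is optimal. The stored function is unchanged if we replace its center by $c_r-e_1$.

All $x\in\mathcal X$ satisfy $\|x\|_\infty\le1$ and $\|x-e_1\|_\infty\le1$. So in each case the new identity holds with radius $\rho-1$, and $C_r$ changes by a known amount.

After all $K'$ periods, register $r$ has been in Case 1 once and in Case 3 exactly $r$ times. Its center is thus $c-r(v+e_1)$, and we replace $v$ by $v+e_1$. Finally, we replace $c$ by $c-e_j$, which substitutes $u-e_j$ for $u$, and adjust the constants. Now (5) holds for the registers after the production step, and $\rho$ has decreased by at most $K+1$.

*Step 4: The initial inventory.* After all $S$ steps, $K'\ge1$ and $\rho\ge0$. Therefore $V(c)=C_0+f_0(0)$. Each coordinate of $c$ has decreased by at most $S$, and so remains positive.

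For each item $j$, prepend $c_j$ periods in which item $j$ is free to produce and each other item $k$ has unit cost $b_k$. By (4), the lot $e_j$ is optimal in each of these periods. The optimal cost from zero inventory is therefore $V(c)$, and we take $C=C_0$.

Throughout, $\theta\le1+4K$ and $\|v\|_\infty\le4L+S$. So the horizon and all data are polynomially bounded. The constants $C_r$ are obtained by polynomially many additions and halvings, without evaluating any $f_r$. □

**THEOREM 6.1** *I-SCLS(3) is NEXP-complete, even if demands and costs are written in unary and the instance has the form described in Lemma 6.3. Consequently, no pseudo-polynomial time algorithm computes its exact optimal value.*

PROOF. Membership was noted in Section 2. Given an averaging circuit for $R$, Lemma 5.2 yields a unit program of linear size whose output gate represents $\Gamma_{12}(R)$. The three statements $0\in R(0)$, $0\in Z_N^Q$ and $0\in Z_N$ are then equivalent.

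Lemmas 6.2 and 6.3 give, in polynomial time, an instance whose optimal cost is at most $C$ exactly when $0\in R(0)$. Hardness follows from Lemma 6.1. The last statement needs no complexity assumption, since P $\ne$ NEXP by the time hierarchy theorem. □

## 7. Conclusions

Unless P = NP, the polynomial solvability of capacitated lot-sizing on branching scenario trees is limited to one item. A second item allows quantities from different branches to be added, which makes the problem NP-hard although integrality survives. A third item allows linear relations to be composed and inverted. Optimal lots can then be arbitrary rationals, and the problem is hard even with unit capacity. For independent demands and unary data, the same third item takes exact optimization from polynomial time to NEXP-completeness.

We leave open whether the hardness results hold with stationary costs, and whether SCLS(2) has a fully polynomial time approximation scheme.

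## Appendix A. Proof of Lemma 6.1

We reduce from TILING, which is NEXP-complete (see [19] and [2, Section 4]). The input consists of a finite set $\Theta$ of tile types, a type $\tau_0$, horizontal and vertical compatibility relations, and an integer $M$ in binary. The question is whether the grid $\{0,\dots,M-1\}^2$ can be tiled with $\tau_0$ at $(0,0)$ and all adjacent pairs compatible.

*Step 1: A linear system.* Number the forbidden triples $(\tau,\tau',\text{direction})$ by $q=1,\dots,F$.

For $0\le i,j<M$ and $\tau\in\Theta$, introduce a variable $\xi_{ij\tau}\in\{0,1\}$, except that $\xi_{00\tau_0}\in\{1,2\}$. Set $\xi_{ij\tau}=0$ outside the grid. For $0\le i,j\le M$ and $1\le q\le F$, introduce a slack variable $\sigma_{ijq}\in\{0,1\}$.

For $0\le i,j\le M$, define $E_{ij0}=\sum_\tau\xi_{ij\tau}-1$ if $i,j<M$, and $E_{ij0}=0$ otherwise. For the forbidden triple numbered $q$, define
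$$
E_{ijq}=\begin{cases}\xi_{i-1,j,\tau}+\xi_{ij\tau'}-\sigma_{ijq}&\text{if its direction is horizontal},\\ \xi_{i,j-1,\tau}+\xi_{ij\tau'}-\sigma_{ijq}&\text{if its direction is vertical}.\end{cases}
$$
The equations $E_{ij0}=0$ select one tile per cell, with $\tau_0$ in the corner. The equations $E_{ijq}=0$ exclude the forbidden pairs. So a tiling exists exactly when all these quantities can vanish together.

*Step 2: A single equation.* Each $E_{ijq}$ is an integer of absolute value at most $|\Theta|+3$. Let $1/z$ be the least power of two greater than $|\Theta|+3$, and put $X=z^{F+1}$ and $Y=X^{M+1}$. The numbers $z^qX^iY^j$ are distinct powers of $z$. Therefore
$$E=\sum_{0\le i,j\le M}\ \sum_{q=0}^Fz^qX^iY^jE_{ijq}$$
vanishes only if every $E_{ijq}$ vanishes. Otherwise, the nonzero coefficient of the highest power of $z$ would have to be divisible by $1/z$.

The coefficient of $\xi_{ij\tau}$ in $E$ is $c_\tau X^iY^j$, where $c_\tau$ does not depend on $(i,j)$. It is the sum of the following terms:

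- the number $1$;
- a term $z^q$ for each triple with second tile $\tau$;
- a term $z^qX$ or $z^qY$ for each horizontal or vertical triple, respectively, with first tile $\tau$.

For a set $B\subseteq\mathbb R$, define the Minkowski sum $W_M(B)=\sum_{0\le i,j<M}X^iY^jB$. The set of possible values of $E$ is
$$c_{\tau_0}+\sum_{\tau\in\Theta}c_\tau W_M(\{0,1\})-\sum_{q=1}^Fz^qW_{M+1}(\{0,1\})-W_M(\{1\}).\tag{6}$$
Thus a tiling exists exactly when the set (6) contains $0$.

*Step 3: A small circuit.* Say that a circuit *carries* $R$ if it computes $2^{-t}R$ for a known integer $t\ge0$. Suppose $R$ and $R'$ are carried with exponents $t$ and $t'$.

Equalizing the exponents by Lemma 5.3(a) and then averaging carries $R+R'$, with exponent $\max\{t,t'\}+1$. If $R'$ is multiplication by a number, composition carries $R'\circ R$, with exponent $t+t'$. Multiplication by $-1$, or by a power of $\frac12$ whose exponent has polynomially many bits, is computed exactly with polynomially many gates. After polynomially many of these operations, all exponents have polynomially many bits, and the circuit has polynomial size.

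Let the constant map with value $B$ be carried, and put $U_a=\sum_{0\le i<a}X^iB$. The identities
$$U_1=B,\qquad U_{2a}=U_a+X^aU_a,\qquad U_{a+1}=B+XU_a$$
carry the constant maps $U_M$ and $U_{M+1}$ with $\mathcal O(\log2M)$ operations. Repeating the construction with $Y$ carries $W_M(B)$ and $W_{M+1}(B)$. Multiplication by $c_\tau$ is a sum of at most $2F+1$ multiplications by powers of $\frac12$, so it is carried as well.

We therefore obtain, in polynomial time, an averaging circuit for a constant map $R$ whose value is a positive multiple of the set (6). Then $0\in R(0)$ exactly when a tiling exists. □
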